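# The Optimal Competitive Ratio for Non-Preemptive Multi-Source Age of Information Scheduling Is 5/3 in Light Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sources that generate updates according to independent renewal processes and share one non-preemptive channel. Inter-generation and transmission times have arbitrary distributions with finite second moments, and the cost is the weighted age of information (AoI) plus a transmission cost. We ask how much a scheduler that already knows all the distributions can gain by also knowing the future generation times. In the worst case over systems whose load tends to zero, the gain is a factor of exactly $5/3$. For every $\omega>0$, we construct systems of load at most $\omega$ in which every causal policy loses a factor arbitrarily close to $5/3$ against the offline optimum. Conversely, we give a threshold policy with random back-off whose competitive ratio is at most $5/3+10\sqrt\omega$ at load $\omega$, and is less than $9$ at every load. Both guarantees are uniform in the number of sources and in the distributions. The exact ratio at a fixed positive load remains open.

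## I. Introduction

The age of a source at a monitor is the time since the generation of its newest received update, and the AoI is the time average of the age [1]. Optimal schedules are rarely known when several sources share a channel. Policies are therefore often judged by their competitive ratio against an offline scheduler that knows when every update will be generated. Such a ratio mixes the weakness of the particular policy with the unavoidable cost of not knowing the future. This paper isolates the second quantity.

### A. Prior Work

The closest work is that of Saurav and Vaze [2], whose model and benchmark we adopt. They study a multi-source G/G/1 system with transmission costs, in which the offline scheduler knows the generation times but not the transmission times. For a randomized policy they state the bound $\max\{4,\,3+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$, where $\mu_\ell$ and $\sigma_\ell^2$ are the mean and variance of the inter-generation time of source $\ell$. They ask whether some policy has a ratio independent of these distributions. A bound of $3$ for Poisson generation, against causal policies, is stated in [3]. Example 1 shows that both bounds, as stated in the cited arXiv versions, fail when the transmission times are very unequal.

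In slotted systems with one-slot transmissions, the ratio $4$ is known for Bernoulli generation [4], and a distribution-dependent ratio is known for renewal generation [5]. For one source with instantaneous transmissions and Poisson generation, a threshold policy is optimal among causal policies and is $\sqrt2$-competitive [6]. For one source with arbitrary input and preemption, there is a $4$-competitive policy [7]. Lower bounds for all causal policies are known when the channel is adversarial [8]. To our knowledge, no nontrivial lower bound of this kind was known in the model of [2].

### B. Considered Problem

We give the causal scheduler every distribution and unlimited computation, and compare its best cost with the offline optimum. Let $\mathrm{CR}^\star(\omega)$ be the supremum of this ratio over all systems with load at most $\omega$.

At load zero, and without transmission costs, sending every update immediately is optimal and foresight is useless. It is natural to expect that foresight is almost useless at small load. We show that this is false, and determine the limit of $\mathrm{CR}^\star(\omega)$ as $\omega\downarrow0$.

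### C. Comparison with Other Online Problems

A comparison between a decision maker who knows distributions and one who knows realizations is called a prophet inequality [9]. Versions for long-run average reward are also known [10]. In those problems the prophet gains by choosing better items. Here the main gain comes from *placement*: a long transmission can be put in an interval during which another source has nothing new to report.

### D. Our Contributions

*1) Policy.* Each source marks a new packet if the time since its previous marked packet exceeds a threshold. Marked packets contend for the channel by exponential back-off. The threshold solves a single-source problem in which the source also pays for the age that its transmissions inflict on the system.

*2) Guarantee.* With finite second moments, this policy has competitive ratio at most $5/3+10\sqrt\omega$, and less than $9$ at every load (Theorem 1). The second bound answers the question of [2] for non-preemptive schedulers that know the inter-generation distributions.

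*3) Lower bound.* For every $\omega>0$, we have $\mathrm{CR}^\star(\omega)\ge5/3$ (Theorem 2). Consequently,
$$\lim_{\omega\downarrow0}\mathrm{CR}^\star(\omega)=\frac53 .$$
This is a limit of worst cases. The hard system changes with $\omega$, and has many sources.

*4) Remarks on the techniques.* The separation of marking from channel access follows [2], where threshold marking is also simulated. Exponential back-off and age thresholds have been used for AoI in [11], [12]. Square-root access rates go back to [13], and the blocking effect of long messages appears in the data broadcast bounds of [14].

Two ingredients are new, to our knowledge. The first is an inequality comparing a threshold rule with an arbitrary anticipating partition of a renewal sequence (Lemma 3). The second is the use of a source whose silences an offline scheduler can exploit fully, while a causal scheduler gains almost nothing from them.

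## II. System Model

There are $N$ sources. Source $\ell$ generates packets at the times $g_{\ell n}=X_{\ell1}+\dots+X_{\ell n}$, $n\ge1$, and we put $g_{\ell0}=0$. The *gaps* $X_{\ell n}>0$ are i.i.d. with mean $\mu_\ell$ and finite second moment. Write
$$A_\ell=\frac{\mathbb E[X_{\ell1}^2]}{2\mu_\ell}.$$

Each packet is transmitted at most once. A transmission can start only when the channel is free. If it starts at time $s$, it occupies $[s,s+d)$, and the packet is received at $s+d$. For source $\ell$, the transmission times $d\ge0$ are i.i.d. with mean $\gamma_\ell$ and second moment $m_\ell<\infty$. All gaps and transmission times are independent. Zero transmission times are allowed, as in [2].

The age $\Delta_\ell(t)$ is $t$ minus the largest generation time among the packets of source $\ell$ received by time $t$. It equals $t$ if none has been received. Let $R_\ell(t)$ count the transmissions of source $\ell$ started by time $t$. Given weights $\rho_\ell>0$ and costs $c_\ell\ge0$, the *weighted sum cost* of a policy $\pi$ is
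$$\Gamma(\pi)=\limsup_{t\to\infty}\frac1t\sum_{\ell}\mathbb E\Big[\rho_\ell\int_0^t\Delta_\ell(x)\,dx+c_\ell R_\ell(t)\Big].\tag{1}$$

**Definition 1.** A *causal* policy may use the system parameters and distributions, the observed past, and independent randomness. An *offline* policy may also use all future generation times. Neither knows a transmission time before starting that transmission.

**Definition 2.** Let $\Gamma^\star$ be the infimum of (1) over offline policies, and let $\mathrm{CR}_\pi=\Gamma(\pi)/\Gamma^\star$. The *load* of the system is $\sum_\ell\gamma_\ell/\mu_\ell$. Define
$$\mathrm{CR}^\star(\omega)=\sup_{\text{systems of load}\,\le\,\omega}\ \ \inf_{\pi\text{ causal}}\mathrm{CR}_\pi .$$

**Remark 1.** Compared with [2], we omit a factor $1/N$, which does not affect ratios. We also use an upper limit of expectations, so that (1) is defined for every policy.

We use Wald's identity and the following standard facts [15]. Consider a renewal process whose gap $X$ has mean $\mu$ and finite second moment.

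- The expected number of renewals in $[0,t]$ is $t/\mu+o(t)$.
- If $a(x)$ is the time since the last renewal, then $\mathbb E\int_0^ta(x)\,dx=t\,\mathbb E[X^2]/(2\mu)+o(t)$.
- If $X$ is non-lattice, the expected number of renewals in $[t,t+w)$ tends to $w/\mu$ as $t\to\infty$ (Blackwell's theorem).

The second fact gives $\Gamma^\star\ge\sum_\ell\rho_\ell A_\ell>0$.

## III. Threshold Policy with Random Back-off

During a transmission of length $d$, every age grows at unit rate, which adds a triangle of area $d^2/2$ to every age plot. We charge these triangles to the transmitting source through the modified cost
$$\hat c_\ell=c_\ell+\frac{m_\ell}{2}\sum_k\rho_k .\tag{2}$$
Let $\tau_\ell\ge0$ solve
$$\rho_\ell\,\mu_\ell\sum_{n\ge0}\mathbb E\big[(\tau_\ell-g_{\ell n})^+\big]=\hat c_\ell .\tag{3}$$
The left side is continuous in $\tau_\ell$ and increases strictly from $0$ to $\infty$, so there is a unique solution. Put
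$$V=\sum_\ell\rho_\ell(\tau_\ell+A_\ell),\qquad B=\sum_\ell\sqrt{\rho_\ell\gamma_\ell},\qquad\lambda_\ell=\sqrt{\frac{\rho_\ell}{\gamma_\ell V}}\quad(\gamma_\ell>0).\tag{4}$$

**Algorithm 1: Threshold policy with back-off, $\pi_{tb}$.**

1. *Marking.* Source $\ell$ marks a new packet if more than $\tau_\ell$ time has passed since the generation of its previous marked packet. Time $0$ counts as the first mark.
2. *Channel access.* Each source with $\gamma_\ell>0$ has an independent Poisson clock of rate $\lambda_\ell$. If the clock rings while the channel is free, the source transmits its latest marked packet, provided that this packet exists and is unsent. Other rings are ignored.
3. *Instantaneous sources.* A source with $\gamma_\ell=0$ transmits its latest marked packet, if unsent, as soon as the channel is free.

Our first main result bounds the competitive ratio of this policy.

**Theorem 1.** *Consider any system of Section II with load at most $\omega$. Let $u=\min\{1,\omega\}$ and $\kappa=\frac53+\min\{\frac{10u}3,\frac23\}$. Then*
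$$\mathrm{CR}_{\pi_{tb}}\le\big(\sqrt\kappa+\sqrt{2u}\big)^2 .$$
*In particular, $\mathrm{CR}_{\pi_{tb}}\le\frac53+10\sqrt\omega$ and $\mathrm{CR}_{\pi_{tb}}<9$.*

The following example shows why we include the second moments $m_\ell$ in (2).

**Example 1.** Take two sources with Poisson generation, deterministic transmission times, and $c_1=c_2=0$. For $L\ge1$, let
$$(\rho_1,\mu_1,\gamma_1)=(1,1,\tfrac14),\qquad(\rho_2,\mu_2,\gamma_2)=(L^{-2},4L,L).$$
For Poisson generation, (3) gives $\tau_\ell=\sqrt{\mu_\ell^2+2\hat c_\ell/\rho_\ell}-\mu_\ell$, which is the threshold of [6] with cost $\hat c_\ell$. Here $V\le6$ and $B\le3/2$, so Lemma 2 below gives $\Gamma(\pi_{tb})\le16$.

On this system the policies of [2] and [3] coincide. Every packet is eligible, and source $\ell$ is selected with probability proportional to $1/\mu_\ell$. Each selection holds the channel for time $\gamma_\ell$, whether or not a packet is available. Half of all time is therefore spent in intervals of length $L$ during which source 1 delivers nothing. The cost is at least $L/4$, and the ratio is at least $L/64$.

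The difficulty in the proof of [2, Lemma 2] is that the inter-selection interval containing a given generation time is length-biased, while the proof uses its unbiased mean.

We prove Theorem 1 through four lemmas. When discussing one source, we drop the index $\ell$. A *marking rule* is a stopping time $\sigma\ge1$ for $X_1,X_2,\dots$ with finite mean, which may use independent randomness. Its *period* is $T=g_\sigma$. The first lemma is a standard optimal stopping calculation.

**Lemma 1.** *Every marking rule satisfies*
$$\rho(\tau+A)\le\rho\,\frac{\mathbb E[T^2]}{2\,\mathbb E[T]}+\frac{\hat c}{\mathbb E[T]},$$
*with equality for $\sigma=\min\{n:g_n>\tau\}$.*

**Lemma 2.** *The cost of Algorithm 1 satisfies $\Gamma(\pi_{tb})\le(\sqrt V+B)^2$.*

Next we compare marking rules with offline choices. Let $\nu\ge1$ be a stopping time for $X_1,X_2,\dots$ with finite mean. Split $X_1,\dots,X_\nu$ into $J$ nonempty blocks with sums $S_1,\dots,S_J$. The splitting may depend on the entire future and on any other randomness. For a quantity $Y_i$ attached to block $i$, write
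$$\langle Y\rangle=\frac{\mathbb E\sum_{i=1}^JY_i}{\mathbb E[J]} .$$
Finally, define $h(x)=\min\{x^2,\frac32|x|\}$.

**Lemma 3.** *Suppose that $\langle S^2\rangle<\infty$, and let $s=\langle S\rangle$. There is a marking rule with $\mathbb E[T]=\frac32s$ and*
$$\frac{\mathbb E[T^2]}{2\,\mathbb E[T]}\le\frac{\langle S^2\rangle}{2s}+\frac s3\Big(1+\big\langle h(S/s-1)\big\rangle\Big).\tag{5}$$

**Remark 2.** Since $h(x)\le x^2$, the right side of (5) is at most $\frac53\cdot\frac{\langle S^2\rangle}{2s}$. Thus a causal rule can use two thirds of the offline rate and incur at most five thirds of the offline age. The linear tail of $h$ shows that very long offline periods are inflated only by a factor close to $1$. This slack pays for the blocking that an offline policy can hide inside such periods.

**Lemma 4.** *With $u$ and $\kappa$ as in Theorem 1, every offline policy $\pi$ with finite cost satisfies*
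$$V\le\kappa\,\Gamma(\pi)\qquad\text{and}\qquad B^2\le2u\,\Gamma(\pi).$$

*Proof of Theorem 1.* Take the infimum over $\pi$ in Lemma 4, and substitute in Lemma 2. This gives $\Gamma(\pi_{tb})\le(\sqrt\kappa+\sqrt{2u})^2\,\Gamma^\star$. Since $u\le1$ and $\kappa\le7/3$, the ratio is at most $(\sqrt{7/3}+\sqrt2)^2<9$. It is also at most
$$\frac53+\frac{16}3u+2\sqrt{\frac{14u}3}\le\frac53+10\sqrt u .\qquad\blacksquare$$

Lemmas 1–4 are proved in Appendices A–D.

## IV. Lower Bound for All Causal Policies

Our second main result shows that the constant $5/3$ cannot be reduced.

**Theorem 2.** *For every $\omega>0$ and $\delta>0$, there is a system of load at most $\omega$ in which every causal policy has competitive ratio at least $5/3-\delta$. This system has no transmission costs, bounded gaps, and deterministic transmission times, one of which is zero.*

Fix $\epsilon\in(0,1/2)$, and let $H_k=1+\frac12+\dots+\frac1k$. Choose an integer $L$ so large that $k_0=\lceil\epsilon L\rceil$ satisfies $H_{k_0}\ge6/\epsilon^2$.

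*The urgent source.* Source $0$ has weight $1$, zero transmission time, and gaps $X\in\{1,\dots,L\}$ with
$$\mathbb P(X\ge k)=1/k,\qquad k=1,\dots,L.$$
Then $\mu_0=H_L$ and $\mathbb E[X^2]=2L-H_L\ge L$. Write $A=A_0$, and let $f_k=\mathbb P(X=k)/\mu_0$ be the rate of gaps of length $k$. We have $\mathbb E[X;X\ge k_0]\le L/k_0\le1/\epsilon$, and $\mathbb E[X^2;X<k_0]=\sum_{k<k_0}\frac k{k+1}\le\epsilon L$. Hence
$$\sum_{k=k_0}^Lkf_k\le\epsilon,\qquad(1-\epsilon)A\le\sum_{k=k_0}^L\frac{k^2}2f_k\le A.\tag{6}$$

*The background sources.* Let $P$ be large. For each $k=k_0,\dots,L$, add $N_k=\lfloor(1-\epsilon)f_kP\rfloor$ sources of *class $k$*. Each has transmission time $k$, gaps uniform on $[P,(1+\epsilon)P]$, and weight
$$\rho^{(k)}=\frac{1-\epsilon}{1+\epsilon}\cdot\frac{k^2}{2P^2}.\tag{7}$$
All transmission costs are zero. By (6), $\sum_kN_kk\le\epsilon P$, so the load is at most $\epsilon$. The quantity $Z=P\sum_kN_k\rho^{(k)}$ satisfies
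$$Z\le A,\qquad\liminf_{P\to\infty}Z\ge\frac{(1-\epsilon)^3}{1+\epsilon}A.\tag{8}$$

An offline policy can put almost every class-$k$ transmission in a gap of source $0$ of length exactly $k$, where it does no harm.

**Lemma 5.** *For fixed $\epsilon$ and $L$, we have $\Gamma^\star\le A+\frac{1+5\epsilon}2Z+o(1)$ as $P\to\infty$.*

A causal policy cannot find these gaps, because the time since the last packet of source $0$ is almost a supermartingale. Sending every background packet then costs about $Z/2$ in background age and $Z$ in blocking. Sending every second packet costs about $Z$ and $Z/2$, respectively. The next lemma shows that no causal policy does better.

**Lemma 6.** *Every causal policy satisfies $\Gamma(\pi)\ge A+\frac32Z$.*

*Proof of Theorem 2.* By Lemmas 5 and 6 and by (8),
$$\liminf_{P\to\infty}\ \inf_{\pi\text{ causal}}\mathrm{CR}_\pi\ \ge\ \frac{1+\frac32(1-\epsilon)^3/(1+\epsilon)}{1+\frac12(1+5\epsilon)} .$$
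The right side tends to $5/3$ as $\epsilon\downarrow0$. Choose $\epsilon\le\omega$ small enough, and then $P$ large enough. $\blacksquare$

Lemmas 5 and 6 are proved in Appendices E and F. The two theorems together give the following result.

**Corollary 1.** *For every $\omega>0$,*
$$\frac53\le\mathrm{CR}^\star(\omega)\le\frac53+10\sqrt\omega .$$

## V. Conclusions

For non-preemptive multi-source systems with renewal generation and finite second moments, the worst-case value of knowing the future generation times tends to $5/3$ as the load tends to zero. A decentralized threshold policy attains this ratio in the limit, and has ratio below $9$ at every load.

We have not determined $\mathrm{CR}^\star(\omega)$ for any fixed $\omega>0$. In particular, we do not know whether it ever exceeds $5/3$. Our thresholds also use the full gap distributions, whereas the policy of [2] uses only their means. Whether the means suffice to approach $5/3$ is a second open question.

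## Appendix A: Proof of Lemma 1

Sums over $n<\sigma$ start at $n=0$. We have $T^2/2=\sum_{n<\sigma}(g_nX_{n+1}+X_{n+1}^2/2)$, and $X_{n+1}$ is independent of the pair $(g_n,\mathbf 1\{n<\sigma\})$. Therefore
$$\tfrac12\mathbb E[T^2]=\mu\,\mathbb E\sum_{n<\sigma}(g_n+A),\qquad\mathbb E[T]=\mu\,\mathbb E[\sigma].$$
It follows that
$$\tfrac\rho2\mathbb E[T^2]+\hat c-\rho(\tau+A)\mathbb E[T]=\hat c-\rho\mu\,\mathbb E\sum_{n<\sigma}(\tau-g_n).$$
By (3), the right side is nonnegative. It vanishes when $\{n<\sigma\}=\{g_n\le\tau\}$ for all $n$. $\blacksquare$

## Appendix B: Proof of Lemma 2

Let $I(x)$ be the indicator that the channel is free at time $x$. Put
$$\Phi_\ell(t)=\mathbb E\int_0^tI(x)\Delta_\ell(x)\,dx,\qquad\Lambda=\sum_{k:\gamma_k>0}\lambda_k\gamma_k=\frac B{\sqrt V}.$$
We use the compensation formula: for a nonnegative predictable process, its expected sum over the rings of a rate-$\lambda$ Poisson clock is $\lambda$ times its expected integral.

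*Busy time.* A transmission of length $d$ starting at time $x$ contributes at most $d\,\Delta_\ell(x-)+d^2/2$ to the integral of $\Delta_\ell$. If $\gamma_k>0$, source $k$ starts only at rings of its clock with $I(x-)=1$. Since $d$ is independent of the past, the compensation formula gives
$$\mathbb E\int_0^t\Delta_\ell\le(1+\Lambda)\Phi_\ell(t)+\sum_k\frac{m_k}2\,\mathbb E[R_k(t)].\tag{9}$$

*Free time.* Write $\Delta_\ell=a_\ell+e_\ell$, where $a_\ell$ is the time since the latest mark. Then $e_\ell\ge0$ is the generation time of the latest marked packet minus that of the latest received packet.

Suppose that $\gamma_\ell>0$. When the channel is free, every packet already sent has been received. Hence, at a ring $x$ of clock $\ell$ with $I(x-)=1$, the generation time of the latest *sent* packet advances by $e_\ell(x-)$, almost surely. These advances total at most $t$ in $[0,t]$, so $\lambda_\ell\,\mathbb E\int_0^tIe_\ell\le t$.

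If $\gamma_\ell=0$, then $Ie_\ell=0$ almost everywhere, and we set $1/\lambda_\ell=0$. In both cases,
$$\Phi_\ell(t)\le\mathbb E\int_0^ta_\ell+\frac t{\lambda_\ell}.\tag{10}$$

The marks of source $\ell$ form a renewal process, whose gap $T_\ell$ is the period of the threshold rule in Lemma 1. Also, $R_\ell(t)$ is at most the number of marks. Combining (2), (9) and (10),
$$\Gamma(\pi_{tb})\le(1+\Lambda)\sum_\ell\rho_\ell\Big(\frac{\mathbb E[T_\ell^2]}{2\,\mathbb E[T_\ell]}+\frac1{\lambda_\ell}\Big)+\sum_\ell\frac{\hat c_\ell}{\mathbb E[T_\ell]}.$$
By the equality in Lemma 1, this is at most $(1+\Lambda)(V+\sum_\ell\rho_\ell/\lambda_\ell)$. By (4), the latter equals $(1+B/\sqrt V)(V+B\sqrt V)=(\sqrt V+B)^2$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Rescale time so that $s=1$. Then $\mathbb E[J]=\mu\,\mathbb E[\nu]$, and $J\le\nu$ gives $\mu\le1$. Put $\xi=S-1$ and $v=\langle\xi^2\rangle$. Thus $\langle\xi\rangle=0$ and $\langle\xi S\rangle=v$. If $f(X)$ is integrable, Wald's identity gives
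$$\Big\langle\sum_{X\in\text{block}}f(X)\Big\rangle=\frac{\mathbb E[f(X)]}\mu .\tag{11}$$
This holds for any splitting, because the sum over all blocks is $\sum_{n\le\nu}f(X_n)$.

*Step 1: The rule.* Let $U(x)=\sum_{n\ge0}\mathbb P(g_n\le x)$ and $\theta=\inf\{x:\mu U(x)\ge3/2\}$. Since $\mu U(0)=\mu\le1$ and $U$ is right-continuous, we have $\theta>0$ and $\mu U(\theta-)\le3/2\le\mu U(\theta)$.

The stopping times $\min\{n:g_n\ge\theta\}$ and $\min\{n:g_n>\theta\}$ have means $U(\theta-)$ and $U(\theta)$. Choosing between them with a suitable independent coin gives a rule $\sigma$ with $\mathbb E[T]=3/2$. For this rule, $g_n\le\theta\le T$ for all $n<\sigma$. In particular, $\theta\le3/2$.

Let $O=T-\theta$ be the overshoot, and let $\eta=\mathbb E[O]=3/2-\theta$. We will prove that
$$\mathbb E[O(O-1)]\le\tfrac32v+\langle h(\xi)\rangle.\tag{12}$$
This suffices. Indeed, $\operatorname{Var}T\le\mathbb E[(O-\frac12)^2]=\frac14+\mathbb E[O(O-1)]$, so (12) gives
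$$\frac{\mathbb E[T^2]}{2\,\mathbb E[T]}=\frac{9/4+\operatorname{Var}T}3\le\frac{1+v}2+\frac{1+\langle h(\xi)\rangle}3,$$
which is (5).

*Step 2: The overshoot.* Define a measure $Q$ on $[0,\theta]$, of total mass $3/2$, by
$$Q(E)=\mu\,\mathbb E\,\#\{n<\sigma:\theta-g_n\in E\}.$$
If $f$ vanishes on $(-\infty,0]$, then $f(O)=\sum_{n<\sigma}f(g_n+X_{n+1}-\theta)$. For such $f$ with at most quadratic growth,
$$\mathbb E[f(O)]=\frac1\mu\int\mathbb E[f(X-z)]\,Q(dz).\tag{13}$$

Let $Y$ have density $\mathbb P(X>y)/\mu$ on $[0,\infty)$. Then $\mathbb E[\psi(Y)]=\mu^{-1}\mathbb E\int_0^X\psi$ for bounded $\psi$, and $\mathbb P(Y>z)=\mathbb E[(X-z)^+]/\mu$. Put
$$q(y)=Q([0,y)),\qquad M(x)=\int_0^xq(y)\,dy=\int(x-z)^+Q(dz),$$
and let $D=\int z\,\mathbb P(Y>z)\,Q(dz)$. Applying (13) to $f(x)=x^+$ and to $f(x)=x^+(x-1)$ gives
$$\eta=\mathbb E[q(Y)],\qquad\mathbb E[O(O-1)]=\frac{\mathbb E[(X-1)M(X)]}\mu-D.\tag{14}$$

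*Step 3: A variance bound.* We use the truncation argument behind the renewal bound of [16]. Since $\mathbb P(Y\le z)=\mathbb E[\min\{X,z\}]/\mu$,
$$\mathbb P(Y\le z)\,Q([0,z])=\mathbb E\sum_{n<\sigma:\ g_n\ge\theta-z}\min\{X_{n+1},z\}\le2z.$$
The inequality holds because all gaps in the sum except the last lie in $[\theta-z,\theta]$, and the last contributes at most $z$.

Now $q(Y)=\int\mathbf 1\{Y>z\}\,Q(dz)$. For $z'\le z$, the covariance of $\mathbf 1\{Y>z'\}$ and $\mathbf 1\{Y>z\}$ is $\mathbb P(Y>z)\,\mathbb P(Y\le z')$. Hence
$$\operatorname{Var}q(Y)\le2\int\mathbb P(Y>z)\,\mathbb P(Y\le z)\,Q([0,z])\,Q(dz)\le4D.\tag{15}$$

*Step 4: Comparison within a block.* For each block, put
$$\varphi=\frac1S\sum_{X\in\text{block}}\int_0^X\big(q(y)-\eta\big)\,dy .$$
This is an average of $q-\eta$, so $\varphi\le3/2-\eta=\theta$. Jensen's inequality, (11) and (15) give
$$\langle S\varphi^2\rangle\le\operatorname{Var}q(Y)\le4D.$$
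Every gap in a block satisfies $X-1\le\xi$. Moreover, $M\ge0$, and the values $M(X)$ in the block sum to $S(\eta+\varphi)$. Therefore (11) and (14) give
$$\mathbb E[O(O-1)]\le\eta v+\big\langle S\,(\xi\varphi-\varphi^2/4)\big\rangle.\tag{16}$$

We claim that $S(\xi\varphi-\varphi^2/4)\le\theta\xi^2+h(\xi)$ in every block.

- If $\xi\le\theta$, the left side is at most $S\xi^2\le(1+\theta)\xi^2$. Here $|\xi|\le3/2$, so $h(\xi)=\xi^2$.
- If $\xi>\theta$, the left side is at most $S\xi\theta=\theta\xi^2+\theta\xi$. Here $\theta\xi\le\min\{\xi^2,\frac32\xi\}=h(\xi)$.

Substituting in (16) and using $\eta+\theta=3/2$ proves (12). $\blacksquare$

## Appendix D: Proof of Lemma 4

Let $t\to\infty$ along a sequence on which the limits
$$F_\ell=\lim\frac1t\,\mathbb E\int_0^{t+\sqrt t}\Delta_\ell,\qquad r_\ell=\lim\frac{\mathbb E[R_\ell(t)]}t$$
exist for all $\ell$. They satisfy $r_\ell\le1/\mu_\ell$ and
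$$\sum_\ell(\rho_\ell F_\ell+c_\ell r_\ell)\le\Gamma(\pi).\tag{17}$$
Put $K=\sum_kr_km_k/2$, and let $I(x)$ be the indicator that the channel is free.

*Step 1: Busy time.* For each transmission started by time $t$, consider its first $\min\{d,\sqrt t\}$ time units. These intervals are disjoint and lie in $[0,t+\sqrt t]$. Each $d$ is independent of the decision to start the transmission. Taking expectations and limits gives $\sum_kr_k\gamma_k\le1$. Together with $r_k\le1/\mu_k$, this yields
$$\sum_kr_k\gamma_k\le u.\tag{18}$$
Thus the expected busy time in $[0,t]$ is at most $(u+o(1))t$.

No packet is received in the interior of any of these intervals. Each therefore contributes at least $\min\{d,\sqrt t\}^2/2$ to the integral of every $\Delta_\ell$. Their total expected contribution is at least $(K+o(1))t$. Hence, for every $\ell$,
$$K\le F_\ell,\qquad\mathbb E\int_0^tI\Delta_\ell\le(F_\ell-K+o(1))\,t.\tag{19}$$

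*Step 2: Blocks.* Fix a source and drop its index. Let $\nu=\min\{n:g_n>t\}$ and $W=g_\nu-t$. For every $z>0$, Wald's identity gives
$$\mathbb E[W^2]\le z^2+\mathbb E[\nu]\,\mathbb E[X^2;X>z].$$
Since $\mathbb E[\nu]=O(t)$ and $z$ is arbitrary, $\mathbb E[W^2]=o(t)$.

Cut $[0,g_\nu]$ at the generation times of the packets received by time $t$. This splits $X_1,\dots,X_\nu$ into $J\le R(t)+1$ blocks. Let $a(x)$ be the distance from $x$ to the left end of its block. Then $a\le\Delta$ on $[0,t]$, and
$$\frac12\sum_iS_i^2=\int_0^ta+a(t)W+\frac{W^2}2 .$$
As $a(t)^2\le2\int_0^ta$, we have $\mathbb E[a(t)^2]=O(t)$. By Cauchy–Schwarz, the last two terms have expectation $o(t)$.

Let $b_i$ be the measure of the part of block $i$ that is busy or later than $t$. The remaining part has measure $S_i-b_i$, so the integral of $a$ over it is at least $(S_i-b_i)^2/2$.

For any block quantity $Y$, we have $\langle Y\rangle/s=\mathbb E[\sum_iY_i]/\mathbb E[g_\nu]$, and $\mathbb E[g_\nu]=t+o(t)$. With Step 1, the preceding bounds give
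$$\frac1s\le r+o(1),\qquad s\le\frac{\langle S^2\rangle}s\le2F+o(1),\tag{20}$$
$$\frac{\langle b\rangle}s\le u+o(1),\qquad\frac{\langle(S-b)^2\rangle}s\le2(F-K)+o(1).\tag{21}$$

*Step 3: The bound on $V$.* Put $\xi=S/s-1$ and $\beta=b/s$. The function $h$ is $3$-Lipschitz and satisfies $h(x)\le x^2$. Therefore
$$\frac{(S-b)^2}{s^2}=1+2(\xi-\beta)+(\xi-\beta)^2\ge1+2\xi+h(\xi)-5\beta .$$
Average this inequality, and use $\langle\xi\rangle=0$, (20) and (21). We obtain
$$s\big(1+\langle h(\xi)\rangle\big)\le2(F-K)+10uF+o(1).$$
The left side is also at most $\langle S^2\rangle/s\le2F+o(1)$.

Now apply Lemma 1 to the rule supplied by Lemma 3, and pass to the limit. This gives
$$\rho(\tau+A)\le\rho\Big(F+\tfrac13\min\{2(F-K)+10uF,\ 2F\}\Big)+\tfrac23\,\hat c\,r .$$
By (2), $\sum_\ell\hat c_\ell r_\ell=\sum_\ell c_\ell r_\ell+K\sum_\ell\rho_\ell$. Summing over the sources therefore gives
$$V\le\sum_\ell\rho_\ell\Big(\tfrac53F_\ell+\min\big\{\tfrac{10}3uF_\ell,\ \tfrac23K\big\}\Big)+\tfrac23\sum_\ell c_\ell r_\ell .$$
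By (17) and (19), this is at most $\kappa\,\Gamma(\pi)$.

*Step 4: The bound on $B$.* From (20), $r_\ell>0$ and $1/r_\ell\le2F_\ell$. By Cauchy–Schwarz, (17) and (18),
$$B^2\le\Big(\sum_\ell\frac{\rho_\ell}{r_\ell}\Big)\Big(\sum_\ell r_\ell\gamma_\ell\Big)\le2u\,\Gamma(\pi).\qquad\blacksquare$$

## Appendix E: Proof of Lemma 5

Divide time into frames of length $w=\epsilon P$. A background source generates at most one packet per frame. The background packets of one frame thus need at most $\sum_kN_kk\le w$ channel time. We transmit all of them in the next frame.

Call a frame *good* if, for every class $k$, it contains at least as many gaps of source $0$ of length $k$ as there are class-$k$ packets from the preceding frame. The offline policy acts as follows.

- In a good frame, each class-$k$ packet occupies its own gap of length $k$.
- In a bad frame, the background packets are sent consecutively from the start of the frame.
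- The newest packet of source $0$, if unsent, is sent whenever the channel is free. This includes the instants between consecutive background transmissions.

Let $a(x)$ be the time since the last generation at source $0$. In good frames $\Delta_0=a$, and in bad frames $\Delta_0\le2L$. Every background packet is received within $2w$ of its generation. The AoI of a background source is therefore at most $(1+\epsilon)P/2+2w=(1+5\epsilon)P/2$. Writing $p=\limsup_j\mathbb P(\text{frame }j\text{ is bad})$, we obtain
$$\Gamma^\star\le A+2Lp+\frac{1+5\epsilon}2Z .$$

It remains to show that $p\to0$ as $P\to\infty$. Fix a class $k$. The number of class-$k$ packets generated in frame $j$ is a sum of $N_k$ independent indicators. By Blackwell's theorem, as $j\to\infty$ its mean tends to
$$\frac{N_kw}{(1+\epsilon/2)P}\le(1-\epsilon)f_kw.$$
Its variance is at most its mean. By Chebyshev's inequality, the probability that it exceeds $(1-\epsilon/2)f_kw$ has upper limit at most $4/(\epsilon^2f_kw)$.

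In any frame, source $0$ generates a packet within $L$ of the start. From then on, a fresh copy of its renewal process runs for at least $w-L$ time units inside the frame. By the strong law of large numbers, the frame contains at least $(1-\epsilon/2)f_kw$ gaps of length $k$ with probability tending to $1$ as $w\to\infty$, uniformly in $j$.

There are at most $L$ classes, so a union bound gives $p\to0$. $\blacksquare$

## Appendix F: Proof of Lemma 6

*Step 1: The age of source $0$.* Let $a(x)$ be as in Appendix E, so that $\Delta_0\ge a$. At integer times, $a$ is a Markov chain on $\{0,\dots,L-1\}$. From state $i$ it moves to $i+1$ with probability $p_i$. Otherwise a packet is generated and it moves to $0$. Here $p_i=(i+1)/(i+2)$ for $i<L-1$, and $p_{L-1}=0$. The expected increment is
$$p_i(i+1)-i\le1-p_i,\tag{22}$$
and the right side is the probability of a generation in that step.

Suppose that a causal policy starts a class-$k$ transmission at time $s$. Let $\mathbb E_s$ denote expectation given the information available then. Source $0$ generates only at integer times. Its conditional future is therefore that of the chain started from $a(\lfloor s\rfloor)$.

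Let $G$ count its generations in $(\lfloor s\rfloor,\lfloor s\rfloor+k]$. Truncate at $k$ the gap that follows each of these generations. The truncated gaps total at most $2k$, and each has conditional mean $\mathbb E[\min\{X,k\}]=H_k$. Hence $\mathbb E_s[G]\le2k/H_k$.

Summing (22), and allowing $1$ for the fractional part of the time, gives
$$\mathbb E_s[a(s+x)]\le a(s)+1+\frac{2k}{H_k},\qquad0\le x\le k.$$
During the transmission, $\Delta_0(s+x)\ge a(s)+x$. Since $k\ge H_k\ge6/\epsilon$,
$$\mathbb E_s\int_s^{s+k}(\Delta_0-a)\ge\frac{k^2}2-k\Big(1+\frac{2k}{H_k}\Big)\ge(1-\epsilon)\frac{k^2}2 .$$
By (7), the right side equals $(1+\epsilon)P^2\rho^{(k)}$. The transmission intervals are disjoint, so
$$\mathbb E\int_0^{t+L}\Delta_0\ge At+o(t)+(1+\epsilon)P^2\sum_{\ell\ne0}\rho_\ell\,\mathbb E[R_\ell(t)].\tag{23}$$

*Step 2: The background ages.* Fix a background source $\ell$. Cut $[0,t]$ at the generation times of its packets received by time $t$. A piece of length $T$ contributes at least $T^2/2$ to $\int_0^t\Delta_\ell$.

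Apart from the last piece, there are at most $R_\ell(t)$ pieces. Each is a sum of gaps, so its length lies in $[P,(1+\epsilon)P]\cup[2P,\infty)$. For such lengths, $(T-(1+\epsilon)P)(T-2P)\ge0$, which implies
$$\frac{T^2}2\ge\frac32PT-(1+\epsilon)P^2 .$$
The last piece satisfies $T^2/2\ge\frac32PT-\frac98P^2$. Summing over the pieces,
$$\int_0^t\Delta_\ell\ge\frac32Pt-(1+\epsilon)P^2R_\ell(t)-\frac98P^2 .\tag{24}$$

Multiply (24) by $\rho_\ell$, take expectations, sum over $\ell\ne0$, and add (23). The terms containing $R_\ell(t)$ cancel. Dividing by $t+L$ and letting $t\to\infty$ gives
$$\Gamma(\pi)\ge A+\frac32P\sum_{\ell\ne0}\rho_\ell=A+\frac32Z.\qquad\blacksquare$$
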